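# Detecting Improper Posteriors From Gibbs Output

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gibbs sampler can be run when the posterior is improper, and its output may give no obvious sign of trouble. We ask whether, and how soon, the output can expose the problem. The setting is a systematic scan sampler for a positive, continuous, unnormalized posterior on a product of open sets. A diagnostic has level $\alpha$ if, for every proper posterior, it flags a stationary run with probability at most $\alpha$.

We give one rule, based on occupation frequencies, that has level $\alpha$ with no assumption on the rate of mixing and eventually flags every improper posterior from every starting value. We then determine the best power among all level $\alpha$ diagnostics. For a chain started from the posterior restricted to a box, it is $\min\{1,\alpha V(n)\}$ after $n$ iterations, where $V$ is an explicit variational quantity called the visible mass. This holds for $n$ above a stated threshold, up to an arbitrarily small relative error and a rescaling of $n$ that does not depend on the posterior. Randomized occupation rules attain it.

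When $V$ is unbounded and slowly varying and the first $m\to\infty$ iterations are discarded, the best power from any starting value is $\min\{1,\alpha V(n)/V(m)\}+o(1)$. The balanced one-way random effects model with flat priors, three classes and at least three observations per class is of this type. If the first half of such a run is discarded, no level $\alpha$ diagnostic has limiting power above $\alpha$.

KEYWORDS: Burn-In; Convergence Diagnostic; Dirichlet Form; Improper Posterior; Null Markov Chain; Test of Power One; Variance Components.

## 1. INTRODUCTION

The Gibbs conditionals of a hierarchical model can all be proper when the posterior is not. Hobert and Casella (1996) showed that the resulting Markov chain is null, and that its output can nevertheless look convincing. They warned against expecting a "red flag" from the output. They also reported little success in constructing diagnostics for null chains, and observed that the usual convergence diagnostics take positive recurrence for granted.

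Their running example is the one-way random effects model

$$y_{ij}=\beta+u_i+e_{ij},\qquad i=1,\ldots,k,\quad j=1,\ldots,J,\tag{1.1}$$

with independent $u_i\sim N(0,\sigma^2)$ and $e_{ij}\sim N(0,\sigma_e^2)$, and with prior

$$\pi(\beta,\sigma^2,\sigma_e^2)\propto(\sigma^2)^{-(a+1)}(\sigma_e^2)^{-(b+1)}.\tag{1.2}$$

The posterior is improper when $a=b=0$, and also when $k=3$ and the prior is flat ($a=b=-1$). In this model one can discover these facts by integration, and analytic criteria are now available for many other models (see, for example, Sun, Tsutakawa and He 2001; Rao and Roy 2023). A user whose model is not covered, however, may have nothing to examine except the output.

This paper addresses two questions. 1. Is there a rule that reads the output, seldom objects to a proper posterior, and eventually objects to every improper one? 2. How long must the sampler run before any rule can succeed?

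Section 2 answers both, with false alarms measured on stationary runs. Theorem 1 gives the rule. Theorem 2 expresses the best attainable power through the visible mass, which is defined by the posterior and its blocks alone. Theorem 3 compares the rule with an arbitrary competitor on the same run. Section 3 shows that burn-in can erase the evidence of impropriety. It gives the exact limiting power when the visible mass is slowly varying, and applies the result to (1.1). Section 4 considers rules that must also certify propriety, and Section 5 contains a discussion. Proofs are in the Appendix.

Several lines of earlier work are related. The degeneracy of ergodic averages along null chains is well known (Hobert and Casella 1998; Athreya and Roy 2014). Mandjes, Patch and Walton (2017) use simulation to detect instability defined by a drift condition. Besag and Clifford (1989) and Chikina, Frieze and Pegden (2017) construct tests for stationary chains that need no mixing assumption, and we borrow their form of null hypothesis. Open-ended tests of power one are discussed by Robbins (1970). Matsui Smola (2026) shows that a finite checklist of diagnostics cannot certify convergence. Eaton (1992) uses Dirichlet forms to measure how well proper priors approximate an improper one, and the visible mass is in that spirit. We know of no earlier determination of the best power with which Gibbs output can reveal an improper posterior.

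## 2. DIAGNOSTICS FOR IMPROPRIETY

### 2.1 The Setting

Let $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$, where each block $\mathsf X_i$ is an open subset of a Euclidean space. Throughout, a *posterior* is a positive continuous function $g$ on $\mathsf X$ such that, for each $i$, $\int g\,dx_i$ is finite for almost every value of the other blocks. It is *proper* if $\int g<\infty$, and then $\pi$ denotes the corresponding probability distribution.

Let $P_i$ be the kernel that redraws block $i$ from its Gibbs conditional. On the null set where that conditional does not exist, a fixed positive density is used instead, as in Román and Hobert (2012). One iteration updates the blocks in order, so its kernel is $P=P_1\cdots P_d$. Write $Y_0,Y_1,\ldots$ for the states after successive block updates, and $X_n=Y_{nd}$ for the Gibbs chain.

**Definition 1.** A *diagnostic* is a possibly randomized stopping rule $\tau\in\{0,1,\ldots,\infty\}$. Its decision to stop, or *flag*, at iteration $n$ is based on the pairs $(Y_l,g(Y_l))$, $l\le nd$. It has *level* $\alpha$ if $\Pr(\tau<\infty)\le\alpha$ whenever the posterior is proper and $X_0\sim\pi$.

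The null hypothesis is thus the assumption under which Gibbs output is ordinarily used: the posterior exists and the chain has been burned in. The error bound must hold however slowly the chain mixes and however long it is monitored. A diagnostic may be designed with one particular improper posterior in mind, but it learns about the sampler in use only through the output.

### 2.2 A Universal Red Flag

For a Borel set $B$ and $\theta>0$, define the occupation frequency and the *occupation rule* by

$$F_n(B)=\frac1n\sum_{j=0}^{n-1}1_B(X_j),\qquad T(B,\theta)=\inf\{n\ge1: X_0\in B,\ F_n(B)<\theta\}.\tag{2.1}$$

The rule flags a run that began in $B$ and has spent too little of its time there. Fix compact sets $B_1\subset B_2\subset\cdots$ with union $\mathsf X$, and put $T^*=\min_jT(B_j,2^{-j}\alpha)$.

**Theorem 1.**

(i) $T(B,\theta)$ has level $\theta$, and $T^*$ has level $\alpha$.

(ii) For every improper posterior and every starting value, $T^*$ is finite with probability one.

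Exact stationarity is not essential. If the posterior is proper and $X_0\sim\mu$, the false alarm probability is at most $\alpha+\|\mu-\pi\|_{TV}$. The second term tends to zero as the burn-in grows, whatever the starting value. The false alarm probability is also at most $M\alpha$ if $\mu\le M\pi$. Part (ii) remains true after any fixed burn-in.

Theorem 1 is a short consequence of classical ergodic theorems. The harder question is whether a more elaborate diagnostic could do much better.

### 2.3 The Best Possible Power

A *box* is a product of compact subsets of $\mathsf X_1,\ldots,\mathsf X_d$, each of positive Lebesgue measure. Fix a box $B$, and put

$$\nu(dx)=\frac{g(x)\,dx}{\int_Bg},\qquad \kappa=\frac{\max_Bg}{\min_Bg}.$$

Thus $\nu(B)=1$, and the posterior is improper exactly when $\nu(\mathsf X)=\infty$. When $0<\nu(K)<\infty$, let $\nu_K=\nu(\cdot\cap K)/\nu(K)$ be the posterior restricted to $K$. Unmarked norms and inner products are those of $L^2(\nu)$.

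We write $\mathbb P_B$ for the law of the chain started from $\nu_B$, and define the best power after $n$ iterations by

$$\Pi_\alpha(n)=\sup\{\mathbb P_B(\tau\le n):\tau\text{ has level }\alpha\}.$$

A random start is needed here, because a rule that merely recognizes one fixed starting value has level zero.

**Definition 2.** Let $\mathcal E(f)=\sum_{i=1}^d\|f-P_if\|^2$. The *visible mass* at time $t\ge0$ is

$$V(t)=\inf\Big\{\|f\|^2+t\,\mathcal E(f): f\in L^2(\nu),\ \int_Bf\,d\nu=1\Big\}.\tag{2.2}$$

One may think of $f^2g$ as a tapered, integrable version of $g$. The first term in (2.2) is its mass, and the second charges for the amount by which Gibbs updates change the taper. The function $V$ is concave and nondecreasing, with $V(0)=1$ and $V(t)\to\nu(\mathsf X)$. It is therefore unbounded exactly when the posterior is improper. It does not depend on the order of the blocks.

**Theorem 2.** For $\alpha,\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\alpha$ and $\varepsilon$, such that for every posterior, every box and every $n\ge Cd^2\kappa$,

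$$(1-\varepsilon)\min\Big\{1,\alpha V\Big(\frac{n}{Cd^2}\Big)\Big\}\le\Pi_\alpha(n)\le(1+\varepsilon)\min\{1,\alpha V(Cn)\}.\tag{2.3}$$

The lower bound is achieved, for a suitable $\theta\ge\alpha$, by using $T(B,\theta)$ with probability $\alpha/\theta$ and otherwise never flagging. If $\alpha V(n/(Cd^2))\ge1+\varepsilon$, then $\mathbb P_B\{T(B,\alpha)\le n\}\ge1-\varepsilon$.

Up to the rescaling of time, impropriety becomes reliably detectable when the visible mass reaches $1/\alpha$, and not earlier. The power of any diagnostic at time $n$ is nearly matched, at the same level, by counting visits to $B$ for $C^2d^2n$ iterations. This remains true if the blocks are updated in a different order.

The threshold $\theta$ in Theorem 2 can depend on the posterior, and $\kappa$ can be large in high dimensions. The next result has neither feature. Its price is that the competitor is held to a smaller level.

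**Theorem 3.** Let $\alpha,\varepsilon\in(0,1)$, and let $\tau$ be any diagnostic of level $\varepsilon^2\alpha$. For every posterior and every box,

$$\mathbb P_B\Big\{T(B,\alpha)>\frac{5\max(\tau,d)}{\varepsilon\alpha}\Big\}\le5\varepsilon.\tag{2.4}$$

## 3. THE EFFECT OF BURN-IN

### 3.1 Slowly Varying Visible Mass

In practice the burn-in often grows with the run. Gelman and Rubin (1992), for example, discard the first half. Suppose that the chain starts at $x$ and that a diagnostic is applied to $X_m,\ldots,X_n$, with $X_m$ playing the role of $X_0$. Let $\Pi_\alpha(m,n;x)$ be the supremum, over level $\alpha$ diagnostics, of the probability of a flag within this stretch.

**Theorem 4.** Suppose that the posterior is improper and that $V(2t)/V(t)\to1$ as $t\to\infty$. There are sets $K_t$, not depending on the order of the blocks, with $\nu(K_t)\sim V(t)$ and the following properties. For every starting value $x$, every $\alpha\in(0,1)$ and every sequence $m=m_n\le n$ tending to infinity:

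(i) $\|P^n(x,\cdot)-\nu_{K_n}\|_{TV}\to0$.

(ii) $\Pi_\alpha(m,n;x)=\min\{1,\alpha V(n)/V(m)\}+o(1)$.

(iii) If $V(n)/V(m)\to1$, there are proper posteriors $w_ng$, not depending on $x$, such that the total variation distance between the law of $(X_m,\ldots,X_n)$ and that of an equally long stationary Gibbs run for $w_ng$ tends to zero.

Hobert and Casella (1996, Sec. 4.2) suggested that a null chain may approximate a restricted posterior, although it cannot converge to one. Under the present hypothesis, part (i) makes the approximation asymptotically exact by letting the restriction widen with time. The hypothesis is analogous to a slowly varying truncated mean in renewal theory (Erickson 1970), or a slowly varying wandering rate in ergodic theory (Aaronson 1997).

Part (iii) applies whenever a fixed positive fraction of the run is discarded. Since $w_n$ does not depend on $x$, it also applies jointly to any fixed number of independent runs from dispersed starting values.

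### 3.2 The One-Way Random Effects Model

Consider the sampler of Hobert and Casella (1996, eq. 2.9) for (1.1)–(1.2). Its blocks are $\beta$, $\mathbf u$, $\sigma^2$ and $\sigma_e^2$, which may be updated in any fixed order. One of their conditions for propriety is $2a>1-k$. We examine the boundary of that condition. Let $S=\sum_{i,j}(y_{ij}-\bar y_i)^2$.

**Theorem 5.** Suppose that $k\ge2$, $S>0$, $2a=1-k$ and $kJ+2b>k+2$. For every box, $V(t)/\log t$ converges to a positive finite limit. Consequently, for every starting value and every $m=m_n\le n$ tending to infinity,

$$\Pi_\alpha(m,n;x)=\min\Big\{1,\ \alpha\,\frac{\log n}{\log m}\Big\}+o(1).\tag{3.1}$$

For $J\ge3$, the theorem covers flat priors with three classes, the example in Section 3.1 of Hobert and Casella (1996). It also covers two classes under the common diffuse prior $a=-1/2$, $b=0$.

In these models, discarding half of the run leaves limiting power equal to the level. At level $.05$, limiting power $1/2$ requires $n\ge m^{10-o(1)}$. Yet by Theorem 1 the same sampler is certain to be flagged if the burn-in is held fixed and monitoring continues.

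## 4. TWO-SIDED VERDICTS

A diagnostic that has not flagged makes no claim that the posterior is proper. One might instead ask for a verdict, "proper" or "improper," after each iteration, based on the information allowed in Definition 1. Call a sequence of verdicts *consistent* for a posterior if, from every starting value, the probability of a correct verdict tends to one. No uniform error bound is now required.

**Theorem 6.**

(i) Let $v_n\to\infty$. The verdict "improper if and only if $F_n(B)<1/v_n$" is consistent for every proper posterior, and for every improper posterior with $V(n)/v_n\to\infty$.

(ii) No sequence of verdicts is consistent for all posteriors on $\mathbb R\times\mathbb R$.

Thus any prescribed rate of growth of the visible mass can be detected, but no procedure handles every posterior. Part (ii) is a diagonal argument of the kind used for independent observations by Dembo and Peres (1994).

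With $v_n=\log\log n$, part (i) covers the models of Theorem 5. This does not conflict with (3.1). The proper posteriors that imitate those runs change with $n$, and the verdict in (i) does not control its error uniformly over them.

## 5. DISCUSSION

Gibbs output does contain a red flag for impropriety, and counting visits to the starting region is close to the best way of finding it. The results also support the caution of Hobert and Casella (1996). While the visible mass stays small, no diagnostic can have much power, and a burn-in that grows with the run can remove the evidence altogether. A diagnostic for impropriety should therefore be anchored at a fixed early iteration.

There are several limitations. A flag rejects the joint hypothesis of propriety and stationarity, so it can also result from an inadequate burn-in. The constant in Theorem 2 is large and has not been optimized. Slow variation is shown to be sufficient for the conclusions of Theorem 4, and we do not claim that it is necessary. Finally, the upper bounds on power concern methods that read the output. They do not restrict methods that examine the formula for $g$ in regions the chain has not visited, which is a good reason to use an analytic criterion when one is available.

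## APPENDIX: THEOREM PROOFS

### A.1 Preliminaries

Each $P_i$ is reversible with respect to $\nu$. On $L^2(\nu)$ it is the orthogonal projection onto the functions that do not depend on block $i$. If $X_0$ has density $h$ with respect to $\nu$, then $X_n$ has density $P^{*n}h$, where $P^*=P_d\cdots P_1$. Let $\mathbb P_\nu=\int\mathbb P_x\,\nu(dx)$, with integral $\mathbb E_\nu$. Under this possibly infinite measure every $Y_l$ has law $\nu$, and $\mathbb P_B$ is its restriction to $\{X_0\in B\}$.

From every starting value, $X_1$ has a positive density. For a proper posterior, convergence in total variation and the ergodic theorem therefore hold from every starting value (Tierney 1994).

We use the following published facts. The first three are in Krengel (1985, Chap. 1).

**(F1)** If $(\xi_j)$ is stationary and integrable, then $\mathrm E[\xi_0;\ \sup_n\sum_{j<n}\xi_j>0]\ge0$.

**(F2)** If $f\ge0$ and $\eta>0$, then $\nu\{\sup_n n^{-1}\sum_{j<n}P^jf>\eta\}\le\eta^{-1}\int f\,d\nu$.

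**(F3)** For $f\in L^1(\nu)\cap L^2(\nu)$, the averages $n^{-1}\sum_{j<n}f(X_j)$ converge $\mathbb P_\nu$-almost everywhere, and $n^{-1}\sum_{j<n}P^jf$ converges in $L^2(\nu)$ to a fixed vector of $P$.

**(F4)** A product $P$ of finitely many orthogonal projections satisfies $\sup_n n\|P^n(I-P)\|<\infty$ (Badea and Seifert 2016).

The first lemma collects known types of inequality, with proofs for completeness. For (a) and (b), see Gao (2015) and the discussion in Kwon (2026). Part (d) uses the forward and backward martingales of Lyons and Zheng (1988).

**Lemma 1.** Let $f,\phi\in L^2(\nu)$, and put $D(f)=\|f\|^2-\|Pf\|^2$.

(a) $\mathcal E(f)\le d^2D(f)$ and $D(f)\le2\langle f,f-Pf\rangle$.

(b) $|\langle\phi,f-Pf\rangle|\le2\{\mathcal E(\phi)\mathcal E(f)\}^{1/2}$.

(c) For any box $Q$, with $\bar f_Q=\int f\,d\nu_Q$,
$$\int_Q(f-\bar f_Q)^2d\nu\le\frac{\max_Qg}{\min_Qg}\sum_i\int_Q(f-P_if)^2d\nu.$$

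(d) $\mathbb E_\nu\max_{l\le nd}\{f(Y_l)-f(Y_0)\}^2\le25n\,\mathcal E(f)$.

*Proof.* Put $f^{(i)}=P_{i+1}\cdots P_df$, so that $f^{(d)}=f$ and $f^{(0)}=Pf$. By orthogonality,

$$\sum_{i=1}^d\|f^{(i)}-f^{(i-1)}\|^2=D(f).\tag{A.1}$$

Since $f^{(i-1)}$ is in the range of $P_i$, we have $\|f-P_if\|^2\le\|f-f^{(i-1)}\|^2\le dD(f)$. Also, $2\langle f,f-Pf\rangle-D(f)=\|f-Pf\|^2$. This proves (a).

Next, $\langle\phi,f-Pf\rangle=\sum_i\langle\phi-P_i\phi,\ f^{(i)}-f^{(i-1)}\rangle$, whose absolute value is at most $\{\mathcal E(\phi)D(f)\}^{1/2}$. Taking $\phi=f$ and using (a) gives $D(f)\le4\mathcal E(f)$, and (b) follows.

Under the uniform distribution on $Q$ the blocks are independent. The variance of $f$ is then at most the sum over $i$ of its expected conditional variances given the blocks other than $i$ (Efron and Stein 1981). The $i$th term is at most the uniform mean of $(f-P_if)^2$, because $P_if$ does not depend on block $i$. Comparing $\nu$ with Lebesgue measure on $Q$ gives (c).

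For (d), suppose that step $l$ updates block $i$. Then $P_if(Y_l)=P_if(Y_{l-1})$, so

$$f(Y_l)-f(Y_{l-1})=\xi_l-\zeta_l,\qquad \xi_l=(f-P_if)(Y_l),\quad \zeta_l=(f-P_if)(Y_{l-1}).$$

The $\xi_l$ are martingale differences. By reversibility of each $P_i$, the $\zeta_l$ are martingale differences for the reversed path $Y_{nd},\ldots,Y_0$. Each complete sum has squared $L^2(\mathbb P_\nu)$ norm $n\mathcal E(f)$. Apply Doob's inequality conditionally on $Y_0$ and on $Y_{nd}$, respectively. The maximal partial sum of the $\xi_l$ has norm at most $2\{n\mathcal E(f)\}^{1/2}$. An initial sum of the $\zeta_l$ is the complete sum minus a final sum, so its maximum has norm at most $3\{n\mathcal E(f)\}^{1/2}$. □

The next lemma is the source of all the upper bounds on power.

**Lemma 2.** If $\tau$ has level $\alpha$, then for every Borel set $K$,

$$\mathbb P_\nu(\tau<\infty;\ Y_0,\ldots,Y_{\tau d}\in K)\le\alpha\,\nu(K).$$

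*Proof.* First let $K$ be compact. Given $\delta>0$, choose a continuous $w$ with $0<w\le1$, $w=1$ on $K$, and $\int w\,d\nu\le\nu(K)+\delta$. Then $wg$ is a proper posterior that agrees with $g$ on $K$. Its conditional normalizing constants are no larger than those of $g$, so its conditional densities at points of $K$ are no smaller.

Let $\mathbb P'$ be the path measure of its Gibbs sampler with initial measure $w\,d\nu$. Then

$$\mathbb P_\nu\le\mathbb P'\quad\text{on finite paths contained in }K.\tag{A.2}$$

On these paths the diagnostic receives the same information under $g$ and $wg$. Summing over the values of $\tau$ bounds the quantity in the lemma by $\mathbb P'(\tau<\infty)\le\alpha\int w\,d\nu$. Now let $\delta\to0$.

For general $K$, take increasing compact subsets whose union differs from $K$ by a null set, and use monotone convergence. □

Finally, put $A=\sum_i(I-P_i)$, so that $\mathcal E(f)=\langle f,Af\rangle$. The quadratic problem (2.2) has the solution

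$$f_t=V(t)(I+tA)^{-1}1_B,\qquad 1/V(t)=\langle1_B,(I+tA)^{-1}1_B\rangle.\tag{A.3}$$

The operator $(I+tA)^{-1}$ is a geometric mixture of powers of $d^{-1}\sum_iP_i$. Hence $f_t\ge0$ and $\int f_t\,d\nu=V(t)$. By Lemma 1(c), the kernel of $A$ consists of the square integrable constants, so the spectral theorem gives $V(t)\to\nu(\mathsf X)$. Concavity and monotonicity follow from (2.2), as does

$$V(t)\langle1_B,f\rangle^2\le\|f\|^2+t\,\mathcal E(f),\qquad f\in L^2(\nu).\tag{A.4}$$

### A.2 Proof of Theorem 1

Apply (F1) to $\xi_j=\theta-1_B(X_j)$ for a stationary chain. With $G=\{\inf_nF_n(B)<\theta\}$, it gives $\Pr(G\cap\{X_0\in B\})\le\theta\Pr(G)\le\theta$. A union bound completes (i).

Now let the posterior be improper. By Lemma 1(a) and (c), a fixed vector of $P$ in $L^2(\nu)$ is constant, and hence zero. By (F3) and bounded convergence, the limit of $F_n(B_j)$ has $\mathbb P_x$-mean zero for almost every $x$. Thus $F_n(B_j)\to0$ almost surely from almost every starting value. Since $X_1$ has a density, this holds from every starting value. Some $B_j$ contains $X_0$, so $T^*<\infty$. □

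### A.3 Proof of Theorem 2

Put $\delta=\varepsilon/3$, $C_1=\{5/(\alpha\delta^2)\}^4$ and $C=C_1^2$.

*Upper bound.* Let $\int_Bf\,d\nu=1$ and $K=\{f\ge1/(1+\delta)\}$, so that $\nu(K)\le(1+\delta)^2\|f\|^2$. By Lemma 1(c) and (d),

$$\mathbb E_B\max_{l\le nd}\{f(Y_l)-1\}^2\le(\sqrt\kappa+5\sqrt n)^2\,\mathcal E(f)\le36n\,\mathcal E(f).$$

The $\mathbb P_B$-probability that some $Y_l$, $l\le nd$, lies outside $K$ is therefore at most $36(1+\delta)^2\delta^{-2}n\,\mathcal E(f)$. Adding the bound of Lemma 2 and minimizing over $f$ gives

$$\mathbb P_B(\tau\le n)\le(1+\delta)^2\,\alpha\,V\Big(\frac{36n}{\alpha\delta^2}\Big).$$

Since $(1+\delta)^2\le1+\varepsilon$ and $36/(\alpha\delta^2)\le C$, the upper bound follows.

*Lower bound.* For $t>0$ put $s=2d^2t$ and

$$\phi=\frac1{1+s}\sum_{j\ge0}\Big(\frac s{1+s}\Big)^jP^j1_B,\qquad p=\langle1_B,\phi\rangle.\tag{A.5}$$

Then $0\le\phi\le1$, $p>0$, and

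$$1_B=\phi+s(\phi-P\phi).\tag{A.6}$$

Take the inner product with $\phi$. Lemma 1(a) and (A.4) give

$$p\ge\|\phi\|^2+\tfrac s2D(\phi)\ge\|\phi\|^2+t\,\mathcal E(\phi)\ge p^2V(t).$$

Consequently,

$$p\le1/V(t)\le1,\qquad D(\phi)\le2/s,\qquad\mathcal E(\phi)\le p/t.\tag{A.7}$$

We next show that $\phi$ seldom exceeds $p$ by much. Let $\psi=(\phi-p)_+$. Since $P\phi-p\le P\psi$, we have $\langle\psi,\phi-P\phi\rangle\ge\langle\psi,\psi-P\psi\rangle\ge0$. Taking the inner product of (A.6) with $\psi$ and using Lemma 1(c) gives

$$\|\psi\|^2\le\langle\psi,\phi\rangle\le\langle\psi,1_B\rangle\le\Big\{\int_B(\phi-p)^2d\nu\Big\}^{1/2}\le(\kappa/t)^{1/2}.$$

Summing (A.6) along the chain yields

$$F_n(B)=\frac1n\sum_{j<n}\phi(X_j)+\frac sn\{\phi(X_0)-\phi(X_n)\}+\frac snM_n,$$

where $M_n=\sum_{j<n}\{\phi(X_{j+1})-P\phi(X_j)\}$ is a martingale. Because $\mathbb P_B\le\mathbb P_\nu$, we have $\mathbb E_BM_n^2\le nD(\phi)$ and $\mathbb E_B\psi(X_j)\le\|\psi\|$. Therefore

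$$\mathbb E_B\{F_n(B)-1/V(t)\}_+\le(\kappa/t)^{1/4}+s/n+(2s/n)^{1/2}.$$

Take $t=n/(C_1d^2)$. Then $\kappa/t\le1/C_1$ and $s/n=2/C_1$, so the right side is at most $5C_1^{-1/4}=\alpha\delta^2$. By Markov's inequality,

$$\mathbb P_B\{T(B,\theta)\le n\}\ge1-\delta\quad\text{whenever }\theta\ge1/V(t)+\alpha\delta.\tag{A.8}$$

Choose $\theta=(1+\delta)\max\{\alpha,1/V(t)\}$, and use $T(B,\theta)$ with probability $\alpha/\theta$. This rule has level $\alpha$ by Theorem 1. Its power is at least $(1-\delta)(1+\delta)^{-1}\min\{1,\alpha V(t)\}$, and $V(t)\ge V(n/(Cd^2))$. This proves the lower bound. If $\alpha V(t)\ge1+\varepsilon$, then (A.8) applies with $\theta=\alpha$, which proves the last assertion. □

### A.4 Proof of Theorem 3

We may assume that $\varepsilon<1/5$. Put $\eta=\varepsilon\alpha$. We construct a set $K$ such that $\tau$ seldom flags before the chain leaves $K$, while $T(B,\alpha)$ usually flags soon afterward.

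Let $r_N=N^{-1}\sum_{j<N}P^j1_B$ and $r_N^{(i)}=P_{i+1}\cdots P_dr_N$. By (A.1) and Lemma 1(a),

$$\int\max_i(r_N^{(i)}-r_N)^2d\nu\le dD(r_N)\le\frac{2d}N\langle r_N,1_B-P^N1_B\rangle\le\frac{2d}N.$$

Let $N_0=\lceil4d/\eta\rceil$ and $\mathcal N=\{2^jN_0:j\ge0\}$. Let $K$ be the set on which $r_N^{(i)}>2\eta$ for some $N\in\mathcal N$ and some $1\le i\le d$. By (F2) and Chebyshev's inequality,

$$\nu(K)\le\frac1\eta+\sum_{N\in\mathcal N}\frac{2d}{N\eta^2}\le\frac2\eta.$$

By Lemma 2, the probability that $\tau$ flags while the whole path is still in $K$ is at most $2\varepsilon^2\alpha/\eta=2\varepsilon$.

Let $l$ be the first index with $Y_l\notin K$. When it is finite, put $q=\lceil l/d\rceil$ and $i=l-(q-1)d$. Let $N$ be the least member of $\mathcal N$ with $N\ge q/\eta$. Then $N\le5\max(q,d)/\eta$, and

$$F_N(B)\le\eta+\frac1N\sum_{j=q}^{q+N-1}1_B(X_j).$$

Given the path up to step $l$, the last term has mean $r_N^{(i)}(Y_l)\le2\eta$. The conditional probability that $F_N(B)\ge\alpha$ is thus at most $2\eta/(\alpha-\eta)\le3\varepsilon$.

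Outside these two exceptional events, either $\tau=\infty$, or $q\le\tau$ and $T(B,\alpha)\le N\le5\max(\tau,d)/\eta$. □

### A.5 Proof of Theorem 4

Since $V$ is monotone, the hypothesis implies that $V(ct)\sim V(t)$ for each $c>0$, and that $V(t)=o(t)$. Let $f_t$ be as in (A.3), and put $K_t=\{f_t>1/2\}$.

*Step 1: $f_t$ is nearly an indicator.* Using $f_t$ in the problem defining $V(t/2)$ gives

$$t\,\mathcal E(f_t)\le2\{V(t)-V(t/2)\}=o(V(t)).\tag{A.9}$$

In particular, $\|f_t\|^2\sim V(t)$ and $\mathcal E(f_t)\to0$.

Let $\tilde f=\min(f_t,1)$. Truncation does not increase conditional variances, so $\mathcal E(\tilde f)\le\mathcal E(f_t)$. Lemma 1(c) gives $\int_B\tilde f\,d\nu\to1$, and then (A.4) gives $\|\tilde f\|^2\ge(1-o(1))V(t)$. It follows that

$$\|f_t-\tilde f\|^2\le\|f_t\|^2-\|\tilde f\|^2=o(V(t)),$$

$$\|\tilde f-1_{K_t}\|^2\le2\int\tilde f(1-\tilde f)\,d\nu\le2\Big\{\int f_t\,d\nu-\|\tilde f\|^2\Big\}=o(V(t)).$$

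Thus

$$\|f_t-1_{K_t}\|^2=o(V(t)),\qquad\nu(K_t)\sim V(t).\tag{A.10}$$

Suppose that $s\le t$, $s\to\infty$, and $V(t)/V(s)$ stays bounded. By (A.3), (A.9) and the Cauchy–Schwarz inequality, $\langle f_s,f_t\rangle=V(s)-s\langle f_s,Af_t\rangle\sim V(s)$. With (A.10), this gives

$$\nu(K_s\setminus K_t)=o(V(s)).\tag{A.11}$$

*Step 2: proof of (i).* By (F4) and Lemma 1(a), there is a constant $c$ such that

$$\mathcal E(P^n\phi)\le c\|\phi\|^2/n,\qquad\mathcal E(P^{*n}\phi)\le c\|\phi\|^2/n.\tag{A.12}$$

Let $h_n=P^{*n}1_B$. Apply (A.4) to $P^n\phi$ and maximize over $\|\phi\|=1$ to obtain $V(t)\|h_n\|^2\le1+ct/n$. Taking $t=\delta n$ and then letting $\delta\to0$ gives

$$\limsup_nV(n)\|h_n\|^2\le1.\tag{A.13}$$

Applying (A.12) to $h_{\lfloor j/2\rfloor}$ now gives $\mathcal E(h_j)=O(1/\{jV(j)\})$. Karamata's theorem states that $\sum_{j\le n}j^{-1/2}L(j)\sim2n^{1/2}L(n)$ for slowly varying $L$ (Bingham, Goldie and Teugels 1987). Together with Lemma 1(b) and (A.9), it yields

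$$|1-\langle h_n,f_n\rangle|=\Big|\sum_{j<n}\langle h_j,f_n-Pf_n\rangle\Big|=O\big(\{n\mathcal E(f_n)/V(n)\}^{1/2}\big)\to0.$$

Expanding the square and using (A.13), we obtain $\|V(n)h_n-f_n\|^2=o(V(n))$.

Let $h$ be any bounded, compactly supported probability density with respect to $\nu$. Lemma 1(c), on a box containing $B$ and the support of $h$, gives

$$|\langle h-1_B,\phi\rangle|\le c_h\,\mathcal E(\phi)^{1/2}.\tag{A.14}$$

By (A.12), $\|P^{*n}h-h_n\|^2=O(1/n)=o(1/V(n))$. Hence $\|V(n)P^{*n}h-1_{K_n}\|^2=o(V(n))$. The Cauchy–Schwarz inequality gives $\int_{K_n}|P^{*n}h-1/V(n)|\,d\nu\to0$. Since $\nu(K_n)\sim V(n)$, this proves (i) for the initial density $h$.

Approximation in $L^1(\nu)$ extends the result to every initial density. From a fixed starting value, $X_1$ has a density, and (A.11) gives $\|\nu_{K_{n-1}}-\nu_{K_n}\|_{TV}\to0$. This proves (i).

*Step 3: the upper bound in (ii), and (iii).* By passing to subsequences, assume that $V(n)/V(m)\to\rho\in[1,\infty]$. By (i), we may replace the retained output by a run of $N=n-m$ iterations started from $\nu_{K_m}$. The upper bound is trivial if $\rho=\infty$, so let $\rho<\infty$.

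If $f_n(Y_0)\ge3/4$, then leaving $K_n$ requires $f_n$ to change by at least $1/4$. Lemma 1(d) therefore gives

$$\mathbb P_\nu(Y_0\in K_m;\ Y_l\notin K_n\text{ for some }l\le nd)\le\nu(K_m\setminus K_n)+16\|f_n-1_{K_n}\|^2+400n\,\mathcal E(f_n).$$

This is $o(V(m))$ by (A.9)–(A.11). By Lemma 2, every level $\alpha$ diagnostic has power at most $\alpha\nu(K_n)/\nu(K_m)+o(1)=\alpha\rho+o(1)$. The error does not depend on the diagnostic.

If $\rho=1$, choose a compact $K'\subset K_n$ with $\nu(K_n\setminus K')\le1/(nd+1)$. Take $w_n$ as in Lemma 2 for $K'$, with $\delta=1$. The paths that start in $K_m$ and stay in $K'$ have probability $1-o(1)$ under our run, whose law on those paths is $\mathbb P_\nu/\nu(K_m)$. By (A.2), the stationary law for $w_ng$ is at least $\mathbb P_\nu/\{\nu(K_n)+1\}$ there. The ratio of the denominators tends to one, which proves (iii).

*Step 4: the lower bound in (ii).* If $\rho=1$, flag with probability $\alpha$ without looking at the output. Suppose that $\rho>1$. Slow variation then forces $m/n\to0$. We claim that, for the run started from $\nu_{K_m}$,

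$$F_N(K_m)\to1/\rho\quad\text{in probability.}\tag{A.15}$$

By (i) and contraction of total variation, the law of $X_j$ is within $o(1)$ of $\nu_{K_{m+j}}$, uniformly in $j\ge0$. Fix $\delta>0$. Uniformly over $\delta N\le j\le N$, we have $V(m+j)\sim V(n)$, and so

$$\Pr(X_j\in K_m)=\frac{\nu(K_m\cap K_{m+j})}{\nu(K_{m+j})}+o(1)\to\frac1\rho.$$

Here (A.11) is used when $\rho<\infty$. Thus the mean of $F_N(K_m)$ tends to $1/\rho$.

Part (i) also holds for the reversed order of blocks, with the same sets $K_t$. Densities for that sampler evolve under $P$. Hence, uniformly in $j$,

$$\int\Big|P^j1_{K_m}-\frac{\nu(K_m)}{\nu(K_{m+j})}1_{K_{m+j}}\Big|\,d\nu=o(V(m)).$$

Every $X_i$ in our run has density at most $1/\nu(K_m)$. Uniformly over $\delta N\le i,j\le N$, it follows that $\Pr(X_i\in K_m,\ X_{i+j}\in K_m)\le\rho^{-2}+o(1)$. Since $\delta$ is arbitrary, the second moment of $F_N(K_m)$ has limit superior at most $\rho^{-2}$. This proves (A.15).

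Finally, put $\theta=\max\{\alpha,1/\rho+\delta\}$, and use $T(K_m,\theta)$ with probability $\alpha/\theta$. This rule has level $\alpha$ and limiting power $\alpha/\theta$. Letting $\delta\to0$ gives $\min\{1,\alpha\rho\}$. □

### A.6 Proof of Theorem 5

Let $\bar{\mathbf y}$ be the vector of class means, and put $\mathbf z=\mathbf u+\beta\mathbf 1-\bar{\mathbf y}$. Since $2a=1-k$,

$$g\propto(\sigma_e^2)^{-(kJ/2+b+1)}\exp\Big\{-\frac{S+J|\mathbf z|^2}{2\sigma_e^2}\Big\}\,(\sigma^2)^{-3/2}\exp\Big\{-\frac{|\mathbf u|^2}{2\sigma^2}\Big\}.$$

This function is positive and continuous, and all conditionals are proper when $\mathbf u\ne\mathbf 0$. With $\lambda=\sigma^2/|\mathbf u|^2$, a change of variables gives

$$d\nu=c\,|\mathbf u|^{-1}\,d\beta\;\Lambda(d\mathbf z,d\sigma_e^2,d\lambda),\tag{A.16}$$

where $c>0$ and $\Lambda$ is a probability measure. Under $\Lambda$, $\mathbf z$ has a multivariate $t$ distribution with $kJ+2b-k>2$ degrees of freedom. Put $c_0=2c/\sqrt k$. We show that $V(t)\sim(c_0/2)\log t$.

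*Upper bound.* For fixed $\mathbf z$, write $|\mathbf u|^2=k(\beta-\beta_{\mathbf z})^2+\Delta_{\mathbf z}^2$. Here $\beta_{\mathbf z}$ is the average coordinate of $\mathbf z+\bar{\mathbf y}$, and $\Delta_{\mathbf z}$ is the distance of that vector from the span of $\mathbf 1$. For $R\ge1$ and any interval $\mathcal I$ of length $4R$,

$$\int_{\mathcal I}\frac{d\beta}{|\mathbf u|}\le\frac2{\sqrt k}\operatorname{arsinh}\frac{2R\sqrt k}{\Delta_{\mathbf z}}\le\frac2{\sqrt k}\{\log R+\ell(\mathbf z)\},\tag{A.17}$$

where $\ell(\mathbf z)=\log(1+4\sqrt k/\Delta_{\mathbf z})$. Since $k\ge2$, $\Delta_{\mathbf z}$ is the norm of a $(k-1)$-dimensional vector with bounded density. Thus $\ell$ has all moments, and $(1+|\mathbf z|^2)\ell(\mathbf z)$ is integrable by Hölder's inequality.

Let $H(x)=\min\{1,(2-|x|/R)_+\}$ and $f=H(\beta)$. For large $R$, $f=1$ on $B$. By (A.17), $\|f\|^2\le c_0\log R+O(1)$.

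Only the update of $\beta$ contributes to $\mathcal E(f)$. If $\bar u$ is the average of the $u_i$, then $H(\bar u)$ is a function of the other blocks, so $\mathcal E(f)\le\|H(\beta)-H(\bar u)\|^2$. Now $\bar u=\beta_{\mathbf z}-\beta$, and $H$ is even and $1/R$-Lipschitz. For fixed $\mathbf z$, the difference is therefore at most $|\beta_{\mathbf z}|/R$ in absolute value, and it vanishes outside two intervals of length $4R$. By (A.17), $\mathcal E(f)=O(R^{-2}\log R)$. Taking $R=(t\log t)^{1/2}$ gives

$$V(t)\le\{c_0/2+o(1)\}\log t.\tag{A.18}$$

*Lower bound.* For integers $j$, put $\omega_j=1+|j|$ and define the boxes

$$Q_j=\big\{|\beta-j|\le M,\ \max_i|u_i+j|\le M,\ \sigma_e^2\in[M^{-1},M],\ \sigma^2/\omega_j^2\in[M^{-1},M]\big\}.$$

Here $M\ge4$ is large enough that $B\subset Q_0$. The constants $C$ and the comparisons below may depend on $M$, but not on $j$ or $t$.

On $Q_j$, both $\mathbf z$ and $|\mathbf u|^2/\sigma^2$ are bounded, so $g\asymp\omega_j^{-3}$. Hence $\nu(Q_j)\asymp\nu(Q_j\cap Q_{j+1})\asymp\omega_j^{-1}$. Each point lies in at most $2M+1$ of the boxes.

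Let $\mu_j=\int f_t\,d\nu_{Q_j}$ and $\mathcal E_j=\sum_i\int_{Q_j}(f_t-P_if_t)^2d\nu$, so that $\sum_j\mathcal E_j\le C\mathcal E(f_t)$. Lemma 1(c) gives $\int_{Q_j}(f_t-\mu_j)^2d\nu\le C\mathcal E_j$. Restricting these integrals to $B$ and to the overlaps gives

$$(\mu_0-1)^2\le C\mathcal E_0,\qquad(\mu_{j+1}-\mu_j)^2\le C\omega_j(\mathcal E_j+\mathcal E_{j+1}).$$

By the Cauchy–Schwarz inequality, $(\mu_j-1)^2\le C\omega_j^2\,\mathcal E(f_t)$. With $U=\bigcup_{|j|\le R}Q_j$, summation gives

$$\int_U(f_t-1)^2d\nu\le CR^2\,\mathcal E(f_t)\le CR^2V(t)/t.$$

For $R=(t/\log t)^{1/2}$ this is bounded, by (A.18). Hence $V(t)^{1/2}\ge\|f_t\|\ge\nu(U)^{1/2}-O(1)$.

Let $\Gamma$ be any compact subset of $\mathbb R^k\times(0,\infty)^2$. If $M$ is large enough, every point with $(\mathbf z,\sigma_e^2,\lambda)\in\Gamma$ and $M\le|\beta|\le R-1$ belongs to $Q_j$, where $j$ is the integer nearest to $\beta$. Also, $|\mathbf u|\sim\sqrt k\,|\beta|$ as $|\beta|\to\infty$, uniformly on $\Gamma$. By (A.16), $\liminf\nu(U)/\log R\ge c_0\Lambda(\Gamma)$. Therefore $\liminf V(t)/\log t\ge c_0\Lambda(\Gamma)/2$. Letting $\Lambda(\Gamma)\to1$ completes the asymptotic evaluation of $V$, and (3.1) follows from Theorem 4. □

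### A.7 Proof of Theorem 6

(i) For a proper posterior, $F_n(B)\to\pi(B)>0$ almost surely. For an improper posterior, take $\phi$ from (A.5) with $t=n$. Comparing the weights shows that $\mathbb E_xF_n(B)\le c\,\phi(x)$, with $c$ depending only on $d$. For a bounded, compactly supported initial density $h$, (A.7) and (A.14) give

$$\langle h,\phi\rangle\le1/V(n)+c_h\{nV(n)\}^{-1/2}=O(1/V(n)),$$

because $V(n)\le nV(1)$. Thus $V(n)F_n(B)$ is bounded in probability. Approximation in total variation extends this to every initial density. It extends to every starting value because $X_1$ has a density and shifting the run by one iteration changes $F_n(B)$ by at most $1/n$. Hence $v_nF_n(B)\to0$ in probability.

(ii) Consider $g_w(x_1,x_2)=w(x_1)\exp\{-(x_2-x_1)^2/2\}$, where $w$ is continuous and $0<w\le1$. This posterior is proper exactly when $w$ is integrable. Start the chain at the origin.

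Fix $w$ and $n$, and let $w'$ be another such function that agrees with $w$ on $[-R,R]$. As $R\to\infty$, the conditional densities for any choice of $w'$ converge pointwise to those for $w$, by dominated convergence. By Scheffé's theorem, the laws of the first $n$ iterations converge in total variation, uniformly in the choice of $w'$. The observed density values agree as long as the first coordinate stays in $[-R,R]$, which has probability tending to one.

Suppose that a consistent sequence of verdicts exists. Construct functions $w_j$, integrable for odd $j$ and nonintegrable for even $j$, as follows. Given $w_j$, choose $n_j>n_{j-1}$ so that the verdict at time $n_j$ is correct with probability above $3/4$. Choose $R_j>R_{j-1}+1$ so that this same verdict has probability above $2/3$ for every $w'$ agreeing with $w_j$ on $[-R_j,R_j]$. Let $w_{j+1}$ be such a function of the opposite type.

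The $w_j$ converge to a continuous $w$ with $0<w\le1$ that agrees with each $w_j$ on $[-R_j,R_j]$. For $g_w$, each of the two verdicts has probability above $2/3$ at infinitely many times. This contradicts consistency. □
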